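# Elliptical graphical modelling in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo-deviance of Vogel and Fried is known to have a scaled chi square limit when the dimension $p$ is fixed. We derive its distribution for growing $p$ and general affine pseudo-equivariant scatter estimators, uniformly in the true shape matrix. For decomposable models that differ by a fixed number of edges, the chi square limit persists throughout the range $p=o(n)$, and an expansion is given for any number $q$ of tested edges. Consistency and asymptotic normality of the estimator can be dispensed with. Under a boundedness condition on the spectrum of the estimation error, the pseudo-deviance is, given this spectrum, within Kolmogorov distance $O\{(q/p)^{1/10}\}$ of a weighted sum of $q$ independent $\chi^2_1$ variables. The weights are proportional to the relative gaps in Newton's inequalities. This yields an $F$ test that needs no variance estimate. It applies to the minimum covariance determinant estimator with $p$ proportional to $n$ and arbitrarily heavy tails. Local alternatives and non-decomposable models are also treated.

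## 1. Introduction and notation

The usual chi square calibration of tests between undirected graphical models rests on two premises: the data are normal, and the dimension $p$ is negligible against the sample size $n$. Vogel & Fried (2011) removed the first. They showed that at elliptical distributions the deviance between two decomposable models may be computed from any affine pseudo-equivariant, asymptotically normal scatter estimator, at the cost of a scalar factor. They left open how the accuracy of the approximation depends on $p/n$. They distinguished two tasks: finding the finite-sample behaviour of a given estimator, and deducing from it the behaviour of the test. We address the second.

Vogel & Tyler (2014) extended the chi square limit to non-decomposable graphs, and Paindaveine & Verdebout (2012) constructed rank tests, both for fixed $p$. The results for growing $p$ that we know of concern particular estimators. Jiang & Yang (2013) and He et al. (2021) study likelihood ratio tests for normal data, and Hu et al. (2019) the sample covariance matrix of elliptical data. Dümbgen (1998), Frahm & Glombek (2012) and Zhang et al. (2016) describe the spectrum of Tyler's estimator. Closest in method are Meckes & Meckes (2020), who prove approximate normality of linear functionals of a randomly rotated matrix with given eigenvalues.

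This article treats the whole equivariant class at once. We condition on the eigenvalues of the estimation error and use the randomness of its eigenvectors. Linearization is not available when the estimator is inconsistent, and it is replaced by an exact orthogonality property of decomposable graphs. The main results are Propositions 5.2 and 5.3. No condition is placed on the size of the cliques or on the eigenvalues of the true shape matrix.

Some notation is needed. We write $|x|$ for the Euclidean norm, $\|A\|$ for the spectral norm, and $\|A\|_F$ and $\langle A,B\rangle$ for the Frobenius norm and inner product. Throughout, $p\ge3$, and $m=(p-1)(p+2)/2$ is the dimension of the space of traceless symmetric $p\times p$ matrices. The random matrix $Z$ is centred Gaussian on this space, with $\operatorname{var}\langle N,Z\rangle=2\|N\|_F^2$ for every $N$ in it. Limits are taken as $n\to\infty$, and the dimension, the graphs and the distribution may depend on $n$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the number $\theta$ of Section 3.

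## 2. Elliptical graphical models

Let $X_1,\dots,X_n$ be independent with density $\det(S)^{-1/2}g\{(x-\mu)^TS^{-1}(x-\mu)\}$ on $\mathbb R^p$. The shape matrix $S$ *satisfies* a graph $G$ on $\{1,\dots,p\}$ if $(S^{-1})_{ij}=0$ for all non-adjacent $i\ne j$. For positive definite $A$, let $h_G(A)$ be the unique positive definite matrix that satisfies $G$ and agrees with $A$ on the diagonal and on the edges. A graph is decomposable if every cycle of length at least four has a chord.

Let $G_0\subset G_1$ differ by $q\ge1$ edges. If both are decomposable, there is a chain of decomposable graphs
$$G_0=G^{(0)}\subset G^{(1)}\subset\dots\subset G^{(q)}=G_1$$
in which step $t$ adds one edge $\{i_t,j_t\}$ (Lauritzen, 1996, Lemma 2.21). We fix such a chain. Let $\delta_t$ be the set of common neighbours of $i_t$ and $j_t$ in $G^{(t)}$. Then $\gamma_t=\delta_t\cup\{i_t,j_t\}$ is the only clique of $G^{(t)}$ that contains the new edge, and
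$$\log\det h_{G_0}(A)-\log\det h_{G_1}(A)=-\sum_{t=1}^q\log(1-r_t^2),\tag{1}$$
where $r_t$ is the partial correlation of $i_t$ and $j_t$ given $\delta_t$, computed from $A$ (Lauritzen, 1996, Section 5.3.3). We call $k_t=|\delta_t|$ the *order* of step $t$ and put $\bar k=q^{-1}\sum_t(k_t+1)$.

## 3. Unconstrained estimation

Let $\hat S_n$ be an almost surely positive definite estimator, computed from the $n\times p$ data matrix $\mathbb X$. We assume that it is affine pseudo-equivariant, that is, $\hat S_n(\mathbb XA^T+1_nb^T)\propto A\hat S_n(\mathbb X)A^T$ for all invertible $A$ and all $b$. Its error is described by
$$W=\frac{p\,S^{-1/2}\hat S_nS^{-1/2}}{\operatorname{tr}(S^{-1}\hat S_n)},\qquad H=W-I,\qquad \varepsilon=\|H\|.$$
Let $\lambda=(\lambda_1,\dots,\lambda_p)$ be the eigenvalues of $W$ in decreasing order. By equivariance, the law of $W$ is free of $\mu$ and $S$ and invariant under orthogonal conjugation, cf. Tyler (1982). We may therefore take
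$$W=O\operatorname{diag}(\lambda)O^T,\tag{2}$$
with $O$ Haar distributed on $SO(p)$ and independent of $\lambda$. We write $\operatorname{pr}_\lambda$ and $E_\lambda$ for probability and expectation with $\lambda$ held fixed.

We call $\lambda$ *$\theta$-regular* if
$$\lambda_1\le\theta\lambda_p,\qquad 0<\varepsilon\le\theta\,(p^{-1}\operatorname{tr}H^2)^{1/2}.$$
The second condition prevents the error from being concentrated in a few directions. The following two assumptions are used separately.

**Assumption 3.1.** For some constant $\theta$, the spectrum $\lambda$ is $\theta$-regular with probability tending to one.

**Assumption 3.2.** We have $p=o(n)$ and $\varepsilon=O_P\{(p/n)^{1/2}\}$. For some constant $\sigma_1>0$, the vector $\lambda$ can be coupled with the eigenvalues $z_1\ge\dots\ge z_p$ of $Z$ so that
$$\sum_{i=1}^p\{n^{1/2}(\lambda_i-1)-\sigma_1^{1/2}z_i\}^2=o_P(p^2).$$

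Assumption 3.1 does not ask for consistency. For fixed $p$, Assumption 3.2 follows by Skorokhod's representation from $n^{1/2}H\to\sigma_1^{1/2}Z$ in distribution. It is thus implied by the asymptotic normality assumed by Vogel & Fried (2011), whenever their limit is non-degenerate. For $p\to\infty$, given the bound on $\varepsilon$, the display says that the eigenvalue distribution of $(n/p)^{1/2}H$ tends in probability to the semicircle law with variance $\sigma_1$.

For $0\le k\le p-2$, let $\nu_k=E_\lambda r^2$, where $r$ is the partial correlation of coordinates $k+1$ and $k+2$ given $1,\dots,k$, computed from $W$. Define further
$$\pi_k=\binom pk^{-1}\sum_{i_1<\dots<i_k}\lambda_{i_1}\cdots\lambda_{i_k},\qquad \omega_k=1-\frac{\pi_k\pi_{k+2}}{\pi_{k+1}^2},\qquad\kappa=\frac{|\operatorname{tr}H^3|}{p^3}+\frac{\varepsilon^4}{p^2},$$
with $\pi_0=1$. Newton's inequalities state that $\omega_k\ge0$. The ratios $\pi_k/\pi_{k+1}$ form the finite $S$-transform of Arizmendi et al. (2024).

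**Proposition 3.3.** *If $\lambda_1\le\theta\lambda_p$, then for $0\le k\le p-2$,*

(i) *$|\nu_k-\omega_k|\le C\varepsilon^2/p^2$;*

(ii) *$\theta^{-4}\omega_0\le\omega_k\le\theta^4\omega_0$, where $\omega_0=\operatorname{tr}H^2/\{p(p-1)\}$;*

(iii) *$|\nu_0-\operatorname{tr}H^2/(2m)|\le C\kappa$, and $|\nu_k-\nu_{k-1}|\le C\kappa$ if $k\ge1$.*

Thus the single variance factor of the fixed-dimensional theory becomes a sequence $n\omega_k$, indexed by the number of conditioning variables.

## 4. Constrained estimation

Let $s_1,\dots,s_p$ be the columns of $S^{1/2}$, and let $U_\alpha$ be the span of $\{s_i:i\in\alpha\}$. Let $L_G$ be the span of the matrices $s_is_j^T+s_js_i^T$ for which $i=j$ or $\{i,j\}$ is an edge of $G$, and let $\Pi_G$ be the orthogonal projection onto $L_G$. If $S$ satisfies $G$, then $I\in L_G$. The standardized constrained estimate of the concentration matrix is
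$$K_G=S^{1/2}\,h_G(S^{1/2}WS^{1/2})^{-1}S^{1/2}.$$
It maximizes $\log\det K-\langle K,W\rangle$ over the positive definite $K\in L_G$ and is characterized by
$$\Pi_G(K_G^{-1}-W)=0.\tag{3}$$

**Proposition 4.1.** *Let $S$ satisfy $G$.*

(i) *If $G$ is decomposable and $\lambda_1\le\theta\lambda_p$, then $(E_\lambda\|K_G-I\|^8)^{1/8}\le C\varepsilon\log p$. The logarithm can be omitted if $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\in(0,1/2]$ is an absolute constant.*

(ii) *For any $G$ and any symmetric $W=I+H$ with $\|H\|_F\le1/8$,*
$$\|K_G-I\|\le2\|\Pi_GH\|,\qquad\|K_G-I+\Pi_GH\|_F\le6\|\Pi_GH\|\,\|H\|_F.$$

## 5. Testing

From now on $S$ satisfies $G_0$. The pseudo-deviance is
$$\hat D_n=\hat D_n(G_0,G_1)=n\{\log\det h_{G_0}(\hat S_n)-\log\det h_{G_1}(\hat S_n)\}.$$
The operator $\Pi=\Pi_{G_1}-\Pi_{G_0}$ projects onto a $q$-dimensional space of traceless matrices. We put $T(A)=\|\Pi A\|_F^2/2$. For decomposable graphs, let $r_t$ be as in (1) with $A=\hat S_n$. Let $u_t$ and $v_t$ be the components of $s_{i_t}$ and $s_{j_t}$ orthogonal to $U_{\delta_t}$, scaled to unit length. The first result is exact.

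**Proposition 5.1.** *Let $G_0$ and $G_1$ be decomposable. Given $\lambda$, the variables $r_1,\dots,r_q$ are centred and uncorrelated, and the law of $r_t$ depends only on $\lambda$ and $k_t$. In particular $E_\lambda r_t^2=\nu_{k_t}$, and the mean of $\hat D_n$ does not depend on $S$.*

The next proposition holds for every $n$ and $p$. Let $\zeta_1,\zeta_2,\dots$ be independent standard normal variables, independent of the data.

**Proposition 5.2.** *Let $G_0$ and $G_1$ be decomposable and let $\lambda$ be $\theta$-regular.*

(i) *We have*
$$\sup_x\Big|\operatorname{pr}_\lambda(\hat D_n\le x)-\operatorname{pr}_\lambda\Big(n\sum_{t=1}^q\omega_{k_t}\zeta_t^2\le x\Big)\Big|\le C\Big(\frac qp\Big)^{1/10}.$$

(ii) *Let $v$ be the variance, given $\lambda$, of $F=p(\hat D_n-E_\lambda\hat D_n)/(n\varepsilon^2q^{1/2})$. If $v>0$, the total variation distance between the conditional law of $F$ and $N(0,v)$ is at most $C(\log p)^3/(vq^{1/2})$.*

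For consistent estimators more can be said, for every $q$. Under Assumption 3.2 we realize $Z$ as $O\operatorname{diag}(z)O^T$, with the matrix $O$ of (2) independent of $(\lambda,z)$. We put
$$Q=T(Z)\sim\chi^2_q,\qquad a_n=\frac{n\operatorname{tr}H^2-\sigma_1\operatorname{tr}Z^2}{2m}.$$
By the Cauchy–Schwarz inequality, $a_n=o_P(1)$.

**Proposition 5.3.** *Let Assumption 3.2 hold.*

(i) *If $G_0$ and $G_1$ are decomposable, then*
$$\hat D_n=\sigma_1Q+qa_n+O_P\Big\{q\bar k\Big(\frac{n|\operatorname{tr}H^3|}{p^3}+\frac1n\Big)\Big\}+o_P(q^{1/2}).\tag{4}$$
*If also $q=o(p^2)$, then $\hat D_n-E_\lambda\hat D_n=\sigma_1(Q-q)+o_P(q^{1/2})$.*

(ii) *If $G_0\subset G_1$ are arbitrary and $p^3=o(n)$, then*
$$\hat D_n=\sigma_1Q+qa_n+o_P(q^{1/2}).\tag{5}$$

*In both cases $\hat D_n\to\sigma_1\chi^2_q$ in distribution if $q$ is fixed.*

We turn to local alternatives. Let the true shape be $S_n=S^{1/2}(I+n^{-1/2}B)S^{1/2}$, where $B$ is symmetric and $S$ satisfies $G_0$. The error spectrum $\lambda$ now refers to $S_n$, while $T$, $u_t$ and $v_t$ still refer to $S$.

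**Proposition 5.4.** *Let $\|B\|=O(1)$, $T(B)=O(q^{1/2})$ and $q=o(n)$.*

(i) *Let the graphs be decomposable, let $q=o(p)$ and let Assumption 3.1 hold. Suppose that $n\omega_0$ and $(n\omega_0)^{-1}$ are $O_P(1)$. Then the Kolmogorov distance between the laws, given $\lambda$, of $\hat D_n$ and of*
$$\sum_{t=1}^q\{(n\omega_{k_t})^{1/2}\zeta_t+u_t^TBv_t\}^2$$
*tends to zero in probability.*

(ii) *Under the conditions of Proposition 5.3, (4) and (5) hold with $Q=T(Z+\sigma_1^{-1/2}B)$. This variable is $\chi_q^2$ with non-centrality parameter $T(B)/\sigma_1$.*

The spectrum $\lambda$ is not observable. It can be eliminated when $G_1$ is not the saturated model.

**Corollary 5.5.** *Let $G_0\subset G_1\subset G_2$ be decomposable and differ successively by fixed numbers $q,q'\ge1$ of edges. Let $S$ satisfy $G_0$, let $p\to\infty$ and let Assumption 3.1 hold. If the orders along the concatenated chain satisfy $\varepsilon\max_{s,t}|k_s-k_t|=o_P(p)$, then*
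$$\frac{\hat D_n(G_0,G_1)/q}{\hat D_n(G_1,G_2)/q'}\to F_{q,q'}$$
*in distribution.*

Several remarks are in order.

(a) For fixed $p$, Propositions 5.3 and 5.4(ii) return the limits of the pseudo-deviance found by Vogel & Fried (2011) and Vogel & Tyler (2014).

(b) The condition on the orders in Corollary 5.5 holds for every consistent estimator, that is, whenever $\varepsilon=o_P(1)$. It also holds if $G_2$ is complete, since then $k_t\ge p-2-q-q'$.

(c) The approximation in Proposition 5.2(i) can fail for $q=p-1$. Let $S=I$, let $G_1$ be complete, and obtain $G_0$ by deleting the edges at vertex 1. If half of the $\lambda_i$ equal $3/2$ and half equal $1/2$, then
$$\hat D_n=n\log\{W_{11}(W^{-1})_{11}\}=n\log\{4(1-H_{11}^2)/3\}.$$
This fluctuates on the scale $n/p$, whereas the weighted sum fluctuates on the scale $n/p^{1/2}$.

## 6. Examples

Consider the scale mixtures
$$X_i=\mu+\rho_iS^{1/2}Y_i.\tag{6}$$
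Here the $Y_i$ are standard normal vectors, the $\rho_i>0$ have a common law not depending on $n$, and all these variables are independent. This includes all multivariate $t$ distributions.

The raw minimum covariance determinant estimator (Rousseeuw & Leroy, 1987) is the covariance matrix of the subsample of size $h=\lceil t_0n\rceil$ whose covariance determinant is smallest. Its distribution theory for fixed $p$ is given by Cator & Lopuhaä (2012).

**Proposition 6.1.** *Assume (6) and $p/n\to y$, where $0<y<t_0<1$. Then the raw minimum covariance determinant estimator satisfies Assumption 3.1, and $n\omega_0$ and $(n\omega_0)^{-1}$ are $O_P(1)$.*

No moment of $\rho_i$ is required. Propositions 5.2 and 5.4(i) and Corollary 5.5 therefore apply to this estimator in a regime where it is inconsistent. The next example shows how (4) is used for growing $q$.

**Proposition 6.2.** *Assume (6) with bounded $\rho_i$ and known $\mu$, and let $p\to\infty$ and $p=o(n)$. The sample covariance matrix about $\mu$ satisfies Assumption 3.2 with $\sigma_1=E\rho_1^4/(E\rho_1^2)^2$. For decomposable graphs with $q=o\{\min(n,p^2)\}$ and $q^{1/2}\bar k=o(n)$,*
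$$\sup_x|\operatorname{pr}(\hat D_n\le\sigma_1x)-\operatorname{pr}(\chi^2_q\le x)|\to0.$$

We add three comments.

(a) When $\mu$ is known, equivariance under linear maps suffices for (2), and hence for all our results.

(b) The condition $q^{1/2}\bar k=o(n)$ cannot be omitted. For normal data the $r_t^2$ are independent $\mathrm{Beta}\{1/2,(n-k_t-1)/2\}$ variables. Hence $E\hat D_n\ge\sum_tn/(n-k_t-1)\ge q+q\bar k/n$, while $\operatorname{var}\hat D_n=2q\{1+o(1)\}$.

(c) Consider Tyler's (1987) estimator with known location, at any elliptical distribution. If $p\to\infty$ and $p=o(n)$, then $\lambda_1/\lambda_p=1+O_P\{(p/n)^{1/2}\}$ (Dümbgen, 1998), and the standard semicircle law holds (Frahm & Glombek, 2012). This is Assumption 3.2 with $\sigma_1=1$. If $p/n\to y\in(0,1)$, then $W$ is within $o_P(1)$, in spectral norm, of a standard normal sample covariance matrix (Zhang et al., 2016). So Assumption 3.1 holds, and the inverse moments of the Marchenko–Pastur law give $n\omega_{p-2}\to1/(1-y)$. The test of one edge against the saturated model then has the limit $\chi^2_1/(1-y)$. The range $p=o(n)$ for the classical limit is therefore optimal.

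## 7. Conclusion

For decomposable models with $q=o(p)$, an equivariant estimator with regular error spectrum affects the approximate null law of the pseudo-deviance only through the numbers $\omega_k$. Under Assumption 3.2, the departure from the chi square law is governed, for any $q$, by the second and third moments of that spectrum. Finding these quantities remains a separate task for each estimator. For the minimum covariance determinant estimator we have obtained only the order of the weights, which is enough for the $F$ test.

Three points are left open. We do not know whether the condition $p^3=o(n)$ for non-decomposable graphs is necessary. We have not evaluated the variance $v$ in Proposition 5.2(ii), which by remark (c) of Section 5 may degenerate. Finally, we have made no attempt to optimize the exponent $1/10$.

## Appendix A. Proofs

Except in the proofs for Section 6, $E$ is expectation over $O$ with $\lambda$ and $z$ fixed. For skew-symmetric $A$, let $\partial_AF(O)$ be the derivative of $F(e^{tA}O)$ at $t=0$. Let $|\nabla^jF|$ be the pointwise supremum of $|\partial_{A_1}\cdots\partial_{A_j}F|$ over $\|A_i\|_F\le1$.

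In the Frobenius metric, $SO(p)$ has Ricci curvature $(p-2)/4\ge p/12$ (Anderson et al., 2010, Appendix F). The Bakry–Émery theory gives the following inequalities for smooth $F$, with absolute constants (Bakry et al., 2014, Chapters 3 and 5; Aida & Stroock, 1994). The heat semigroup satisfies $|\nabla P_tF|\le e^{-pt/12}P_t|\nabla F|$, and
$$\|F-EF\|_{L^r}\le C(r/p)^{1/2}\|\nabla F\|_{L^r}\quad(r\ge2),\qquad Ee^{F-EF}\le e^{C\sup|\nabla F|^2/p}.\tag{A1}$$

Suppose that a $p\times p$ matrix $\Phi(O)$ has mean zero and $|\nabla(x^T\Phi y)|\le\psi$ for all unit vectors $x,y$. The sphere has a $1/4$-net of at most $9^p$ points, and $\|\Phi\|$ is at most twice the maximum of $x^T\Phi y$ over this net. Hence (A1) gives
$$\big\|\,\|\Phi\|\,\big\|_{L^{6p}}\le C\|\psi\|_{L^{6p}}.\tag{A2}$$
By orthogonal invariance, $EH=0$ and, for traceless symmetric $N$,
$$E\langle N,H\rangle^2=\|N\|_F^2\|H\|_F^2/m.\tag{A3}$$
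We also use that, if all $w_t\ge c$,
$$\sup_x\operatorname{pr}\Big(x\le\sum_{t=1}^qw_t\zeta_t^2\le x+hq^{1/2}\Big)\le Ch^{1/2}\qquad(h>0).\tag{A4}$$
Indeed, the sum is a $\chi^2_q$ variable times an independent factor that is at least $c$. The $\chi^2_q$ density is at most $Cq^{-1/2}$ for $q\ge2$, and the case $q=1$ is immediate.

The following calculus adapts to $SO(p)$ the Stein kernel methods known for Gaussian measures (Chatterjee, 2009; Nourdin & Peccati, 2012). Put
$$\mathcal RF=\int_0^\infty P_t(F-EF)\,dt,\qquad\Gamma(F,F')=\langle\nabla\mathcal RF,\nabla F'\rangle.$$
Integration by parts gives
$$\operatorname{cov}\{F_0,\phi(F_1,\dots,F_j)\}=\sum_iE\{\Gamma(F_0,F_i)\,\partial_i\phi(F_1,\dots,F_j)\}.\tag{A5}$$
The metric is bi-invariant, so $\partial_A$ commutes with $P_t$. Applying the gradient bound to $\partial_{A_2}\cdots\partial_{A_j}F$ yields
$$|\nabla^j\mathcal RF|\le\int_0^\infty e^{-pt/12}P_t|\nabla^jF|\,dt\qquad(j\ge1).\tag{A6}$$
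We say that $F$ has *size* $a$ if $|\nabla^jF|\le C_ja$ for all $j\ge1$, where $C_j$ depends only on $j$ and $\theta$.

**Lemma A.1.** *If each $F_i$ has size $a_i$, then $\Gamma(F_1,F_2)$ has size $a_1a_2/p$, and the joint cumulants satisfy*
$$|\operatorname{cum}(F_1,\dots,F_j)|\le C_j\,p^{1-j}a_1\cdots a_j\qquad(j\ge2).$$

*Proof.* Write $\Gamma(F_1,F_2)=\sum_A\partial_A\mathcal RF_1\,\partial_AF_2$, summing over an orthonormal basis. Derivatives are linear in each direction, so $\sum_A(\partial_{A_1}\cdots\partial_{A_j}\partial_AF)^2\le|\nabla^{j+1}F|^2$ for unit $A_i$. The first claim now follows from the Leibniz rule, the Cauchy–Schwarz inequality and (A6). Likewise $|\Gamma(F_1,F_2)|\le Ca_1a_2/p$, which settles $j=2$.

Apply (A5) to $\phi=\exp(\sum_it_iF_i)$, divide by $E\phi$ and compare the coefficients of $t_1\cdots t_j$. This gives
$$\operatorname{cum}(F_0,\dots,F_j)=\sum_{i=1}^j\operatorname{cum}\{\Gamma(F_0,F_i),(F_l)_{l\ne0,i}\},$$
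and induction completes the proof. ∎

**Lemma A.2.** *Let $\lambda_1\le\theta\lambda_p$. Let $\phi$ be holomorphic and bounded by $C$ on the complex symmetric matrices within spectral distance $c$ of $\{W:\theta^{-1}I\le W\le\theta I\}$. Then $\phi(W)$ has size $\varepsilon$. If the derivative of $\phi$ vanishes at $I$, it has size $\varepsilon^2$.*

*Proof.* Cauchy's estimates bound the $j$th derivative of $\phi$ by $C_j$, with directions measured in spectral norm. Further, $\partial_AW=AH-HA$, and the $j$th derivatives of $W$ in unit directions are iterated commutators of Frobenius norm at most $2^j\varepsilon$. Apply the chain rule and note that $\varepsilon\le\theta$. In the second case the first derivative of $\phi$ at $W$ is $O(\varepsilon)$, and every other term contains at least two commutators. ∎

The lemma applies to partial correlations and to entries of Schur complements of $W$, in any orthonormal basis. If $r$ is the partial correlation of coordinates $a$ and $b$ given some others, then $r-H_{ab}$ has size $\varepsilon^2$. Moreover $|r|\le(\theta-1)/(\theta+1)$, and $Er=0$ by a change of sign of one coordinate. Hence, for fixed $j$,
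$$\|r\|_{L^j}\le C_j\varepsilon p^{-1/2},\qquad0\le-\log(1-r^2)-r^2\le Cr^4.\tag{A7}$$

**Proof of Proposition 3.3.** Part (i). Replace $W$ by its trace-normalized inverse and $k$ by $p-2-k$. This preserves $\nu_k$, by the inversion formula for partitioned matrices. It preserves $\omega_k$, because $\pi_j(1/\lambda)=\pi_{p-j}(\lambda)/\pi_p(\lambda)$. It changes $\varepsilon$ by at most a bounded factor. So we may assume that $d=p-k\ge p/2$.

Let $W_{[k]}$ be the leading $k\times k$ block of $W$, and let $M$ be its $d\times d$ Schur complement. Put $\bar M=\operatorname{tr}M/d$ and $\Psi=\|M-\bar MI\|_F^2$. The eigenvalues of $M$ lie in $[\lambda_p,\lambda_1]$, and $\|\partial_AM\|_F\le C\varepsilon\|A\|_F$. Therefore
$$\Psi\le d\varepsilon^2,\quad|\nabla\bar M|\le C\varepsilon p^{-1/2},\quad|\nabla\Psi|\le C\varepsilon^2p^{1/2},\quad|\nabla\log\det W_{[k]}|\le C\varepsilon p^{1/2}.$$

All principal minors of order $j$ have the same law, so $E\det W_{[j]}=\pi_j$. Let $\tilde E$ be expectation with respect to the density $\det W_{[k]}/\pi_k$. By (A1) and Jensen's inequality, this density is bounded in $L^2$. Using (A1) again,
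$$\tilde E(\bar M-E\bar M)^2\le C\varepsilon^2/p^2,\qquad|\tilde E\Psi-E\Psi|\le C\varepsilon^2.$$
Factorize $\det W_{[k+1]}$ and $\det W_{[k+2]}$ by Schur's formula and average over permutations of the last $d$ coordinates. This gives
$$\pi_{k+1}/\pi_k=\tilde E\bar M,\qquad\pi_{k+2}/\pi_k=\tilde E[\bar M^2-\Psi/\{d(d-1)\}].$$
Consequently
$$\omega_k=\frac{\tilde E\Psi/\{d(d-1)\}-\tilde E(\bar M-\tilde E\bar M)^2}{(\tilde E\bar M)^2}=\frac{E\Psi}{d^2(E\bar M)^2}+O(\varepsilon^2/p^2).$$

On the other hand, with $J=1/(M_{11}M_{22})$,
$$\nu_k=EM_{12}^2\,EJ+\operatorname{cum}(M_{12},M_{12},J).$$
Here $EM_{12}^2=E\Psi/\{(d-1)(d+2)\}$, by (A3) in dimension $d$. A Taylor expansion about $EM_{11}=EM_{22}=E\bar M$ gives $EJ=(E\bar M)^{-2}+O(\varepsilon^2/p)$. The cumulant is $O(\varepsilon^3/p^2)$ by Lemmas A.1 and A.2. This proves (i).

Part (ii). The $(p-k-2)$th derivative of $\prod_i(x-\lambda_i)$ has $k+2$ roots $x_i\in[\lambda_p,\lambda_1]$, whose symmetric means are $\pi_0,\dots,\pi_{k+2}$. Hence
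$$\omega_0=\frac{\sum_{i<j}(x_i-x_j)^2}{(k+1)(\sum_ix_i)^2},\qquad\omega_k=\frac{\sum_{i<j}(x_i^{-1}-x_j^{-1})^2}{(k+1)(\sum_ix_i^{-1})^2}.$$
Both $x_ix_j$ and $\sum_ix_i/\sum_ix_i^{-1}$ lie in $[\lambda_p^2,\lambda_1^2]$, which gives the inequalities. The case $k=p-2$ gives the value of $\omega_0$.

Part (iii). The moments $EH_{12}H_{13}H_{23}$ and $EH_{12}^2H_{11}$ are symmetric cubic forms in the eigenvalues of the traceless matrix $H$. They are therefore multiples of $\operatorname{tr}H^3$, with coefficients depending only on $p$. By Lemma A.1 they are $O(\varepsilon^3/p^2)$. Take for $H$ a spectrum consisting of $\lfloor p/3\rfloor$ copies of $(2,-1,-1)/4$ and zeros. This shows that the coefficients are $O(p^{-3})$.

For $k=0$,
$$r^2=H_{12}^2(1-H_{11}-H_{22})+O\{H_{12}^2(H_{11}^2+H_{22}^2)\},$$
and the first claim follows from (A1) and (A3). For $k\ge1$, let $r_{ab}$ ($a,b\le3$) be the partial correlations given $k-1$ other coordinates. Conditioning also on coordinate 3 turns $r_{12}$ into
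$$(r_{12}-r_{13}r_{23})\{(1-r_{13}^2)(1-r_{23}^2)\}^{-1/2}.$$
By (A7), $\nu_k-\nu_{k-1}=-2Er_{12}r_{13}r_{23}+O(\varepsilon^4/p^2)$. By Lemma A.1, replacing each $r_{ab}$ by $H_{ab}$ changes this third cumulant by $O(\varepsilon^4/p^2)$. ∎

**Proof of Proposition 4.1.** Part (i). We may assume $\varepsilon>0$. Number the vertices so that the set $\mathrm{pa}(j)$ of earlier neighbours of each $j$ is complete. The model is then fitted by regressing each $j$ on $\mathrm{pa}(j)$ (Lauritzen, 1996, Chapters 2, 3 and 5).

Let $w_j$ be the normalized component of $s_j$ orthogonal to $U_{\mathrm{pa}(j)}$. Since $S$ satisfies $G$, the $w_j$ are orthonormal, and $U_{\mathrm{pa}(j)}\subset\operatorname{span}(w_1,\dots,w_{j-1})$. Let $W_j^-$ be the inverse of the compression of $W$ to $U_{\mathrm{pa}(j)}$, extended by zero. The regressions give
$$K_G=\sum_j\frac{(w_j-b_j)(w_j-b_j)^T}{(w_j-b_j)^TW(w_j-b_j)},\qquad b_j=W_j^-Hw_j.$$
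The denominators lie in $[\lambda_p,\lambda_1]$. With $\Phi=(b_1,\dots,b_p)$ it follows that
$$\|K_G-I\|\le C(\varepsilon+\|\Phi\|+\|\Phi\|^2).$$

Reflecting $w_j$ shows that $Eb_j=0$. Also $\partial_Ab_j=W_j^-(\partial_AW)(w_j-b_j)$, so that $\|\partial_A\Phi\|_F\le C\varepsilon(1+\|\Phi\|)\|A\|_F$. By (A2), the finite number $x=\|\,\|\Phi\|\,\|_{L^{6p}}$ satisfies $x\le C\varepsilon(1+x)$. For $\varepsilon\le1/2$ we may take $\theta=3$, so $x\le C\varepsilon$ for $\varepsilon\le\varepsilon_0$. As $6p\ge16$, this proves the bound without the logarithm.

For general $\varepsilon$ we use the method of Ahlswede & Winter (2002). Let $\mathcal F_j$ be generated by the compression of $W$ to $\operatorname{span}(w_1,\dots,w_j)$. Then $b_j$ is $\mathcal F_j$-measurable and $|b_j|\le\theta\varepsilon$. Exchanging $w_j$ with $w_i$, $i\ge j$, gives
$$E(b_jb_j^T\mid\mathcal F_{j-1})=\frac1{p-j+1}\sum_{i\ge j}E(W_j^-Hw_iw_i^THW_j^-\mid\mathcal F_{j-1})\le\frac{\theta^2\varepsilon^2}{p-j+1}I.$$
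Apply successively the Golden–Thompson inequality $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$, together with $e^A\le I+2A$ for $0\le A\le I$. We obtain
$$E\operatorname{tr}\exp\{\Phi\Phi^T/(\theta\varepsilon)^2\}\le p\prod_{l=1}^p(1+2/l)\le2p^3.$$
So $\|\Phi\|^2$ has $L^8$ norm at most $C\varepsilon^2\log p$, which suffices.

Part (ii). Put $A=K_G-I\in L_G$. By (3), $\operatorname{tr}(A^2K_G^{-1})=-\langle A,H\rangle$. The left side is at least $\|A\|_F^2/(1+\|A\|_F)$, whence $\|A\|_F\le2\|H\|_F\le1/4$. Since $K_G^{-1}=I-A+A^2K_G^{-1}$, (3) also gives
$$\|A+\Pi_GH\|_F=\|\Pi_G(A^2K_G^{-1})\|_F\le3\|A\|\,\|H\|_F\le\|A\|/2.$$
Both claims follow. ∎

**Proof of Proposition 5.1.** The set $\delta_t$ separates $i_t$ from $j_t$ in $G^{(t-1)}$. Otherwise a shortest path avoiding $\delta_t$ would have length at least three, and with the new edge it would form a chordless cycle in $G^{(t)}$. So the vertices outside $\delta_t$ split into sets $\alpha\ni i_t$ and $\alpha'\ni j_t$ with no edge of $G^{(t-1)}$ between them. Since $(S^{-1})_{\alpha,\alpha'}=0$,
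$$u_t\perp U_{\alpha'\cup\delta_t},\qquad v_t\perp U_{\alpha\cup\delta_t}.\tag{A8}$$

The entries of $\hat S_n$ are proportional to $s_i^TWs_j$. Hence $r_t$ is the partial correlation, under $W$, of the orthonormal vectors $u_t,v_t$ given the $k_t$-dimensional space $U_{\delta_t}$, which is orthogonal to both. By (2), its law depends only on $\lambda$ and $k_t$, and it is centred.

Let $s<t$. The set $\gamma_s$ is complete in $G^{(t-1)}$, so it lies in $\alpha'\cup\delta_t$ or in $\alpha\cup\delta_t$. In the first case conjugate $W$ by $I-2u_tu_t^T$, and in the second by $I-2v_tv_t^T$. By (A8) this reflection fixes $U_{\gamma_s}$ pointwise. It thus preserves $r_s$ and the law of $W$, and it reverses the sign of $r_t$. Hence $Er_sr_t=0$. ∎

The same reflections show that the variables $r_t-u_t^THv_t$ are uncorrelated. Moreover, $N_t=2^{-1/2}(u_tv_t^T+v_tu_t^T)$ lies in $L_{G^{(t)}}$ and, by (A8), is orthogonal to $L_{G^{(t-1)}}$. So $N_1,\dots,N_q$ is an orthonormal basis of the range of $\Pi$.

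For the remaining proofs put
$$f=\hat D_n/n,\qquad\Delta=K_{G_0}-K_{G_1},\qquad\eta=\max_{i=0,1}\|K_{G_i}-I\|.$$

**Lemma A.3.** *For arbitrary $G_0\subset G_1$, the gradient of $f$ with respect to $W$ is $\Delta$. The derivative of $\Delta$ with respect to $W$ differs from $\Pi$ by at most $2(2\eta+\eta^2)$, as an operator for the Frobenius norm. Furthermore $\|\Delta\|_F^2\le2(1+\eta)^2f$, and $\|\Delta\|_F^2\ge2(1-\eta)^2f$ if $\eta<1$.*

*Proof.* The maximum in Section 4 equals $\log\det K_G-p$ and has gradient $-K_G$. Since $f=\log\det K_{G_1}-\log\det K_{G_0}$, the first claim follows.

By (3), the derivative of $-K_G$ is $\Pi_G$ followed by the inverse of the map $X\mapsto\Pi_G(K_G^{-1}XK_G^{-1})$ on $L_G$. This inverse is self-adjoint, and its eigenvalues lie between the squares of the extreme eigenvalues of $K_G$. This gives the second claim.

By (3) again, $\langle K_{G_1}^{-1},\Delta\rangle=\langle W,\Delta\rangle=p-p=0$. With $K(t)=K_{G_1}+t\Delta$, Taylor's formula therefore reads
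$$f=\int_0^1(1-t)\,\|K(t)^{-1/2}\Delta K(t)^{-1/2}\|_F^2\,dt,$$
which gives the last claim. ∎

**Proof of Proposition 5.2.** Part (i). We may assume $q\le p$. Put
$$\xi_t=p^{1/2}r_t/\varepsilon,\qquad\Upsilon_{st}=p^{1/2}\{\Gamma(\xi_s,\xi_t)-E\xi_s\xi_t\}.$$
All these variables are centred and, by Lemmas A.1 and A.2, have size $p^{1/2}$. Their joint cumulants of order $j\ge2$ are thus $O(p^{1-j/2})$.

Let $\xi'$ be an independent centred Gaussian vector with the same covariance as $\xi$, which is diagonal by Proposition 5.1. Put $y=\tau^{1/2}\xi+(1-\tau)^{1/2}\xi'$ for $0<\tau<1$. The cumulant bounds also hold for the family $(y,\Upsilon)$. For smooth $\phi$, (A5) and Gaussian integration by parts give
$$\frac d{d\tau}E\phi(q^{-1/2}|y|^2)=p^{-1/2}E\{q^{-1/2}\phi'\operatorname{tr}\Upsilon+2q^{-1}\phi''\,y^T\Upsilon y\}.$$

Clearly $E|\operatorname{tr}\Upsilon|\le Cq$. Next,
$$E(y^T\Upsilon y)^2=\sum_{s,t,s',t'}E(y_sy_ty_{s'}y_{t'}\Upsilon_{st}\Upsilon_{s't'}).$$
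Every term is bounded, and $O(q^3)$ terms have a repeated index. If the four indices are distinct, expand the term into cumulants. Partitions with a singleton contribute zero. Every partition into three pairs couples two different components of $y$, and so also contributes zero. The remaining partitions have at most two blocks and contribute $O(1/p)$. Hence
$$E(y^T\Upsilon y)^2\le C(q^3+q^4/p)\le Cq^3.$$
Integrating over $\tau$,
$$|E\phi(q^{-1/2}|\xi|^2)-E\phi(q^{-1/2}|\xi'|^2)|\le C(\sup|\phi'|+\sup|\phi''|)(q/p)^{1/2}.$$

By (1) and (A7), $pf/\varepsilon^2$ differs from $|\xi|^2$ by $O(q/p)$ in $L^1$. By Proposition 3.3(i), $|\xi'|^2$ can be realized within $O(q/p)$ in $L^1$ of $\sum_t(p\omega_{k_t}/\varepsilon^2)\zeta_t^2$. The last bound therefore persists after both replacements. The weights $p\omega_{k_t}/\varepsilon^2$ are at least $c$, by Proposition 3.3(ii) and $\theta$-regularity.

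Now smooth the indicator of a half-line over a width $h\le1$ and use (A4). The Kolmogorov distance is at most $C\{h^{-2}(q/p)^{1/2}+h^{1/2}\}$. Choose $h=(q/p)^{1/5}$.

Part (ii). By Lemma A.3,
$$|\nabla f|\le C\varepsilon(1+\eta)f^{1/2},\qquad|\nabla^2f|\le C\varepsilon^2(1+\eta)^2+C\varepsilon\eta.$$
The last term arises because $\|\Delta\|\le2\eta$ and $\partial_A\partial_{A'}W$ has trace norm at most $4\varepsilon\|A\|_F\|A'\|_F$. By (A7), $\|f\|_{L^4}\le Cq\varepsilon^2/p$. Proposition 4.1(i) then gives
$$\|\nabla F\|_{L^4}\le Cp^{1/2}\log p,\qquad\|\nabla^2F\|_{L^4}\le Cpq^{-1/2}(\log p)^2.$$
By (A1) and (A6),
$$E|\Gamma(F,F)-v|\le Cp^{-3/2}\|\nabla F\|_{L^4}\|\nabla^2F\|_{L^4}\le Cq^{-1/2}(\log p)^3.$$
By (A5) and Stein's bound (Nourdin & Peccati, 2012, Chapter 3), the total variation distance is at most $2E|\Gamma(F,F)-v|/v$. ∎

**Lemma A.4.** *Under Assumption 3.2 and for arbitrary $G_0\subset G_1$,*
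$$nT(H)=\sigma_1T(Z)+qa_n+o_P(q^{1/2}).$$

*Proof.* Put $Y_\pm=n^{1/2}H\pm\sigma_1^{1/2}Z$. Then $\|Y_+\|^2=O_P(p)$ and $\|Y_-\|_F^2=o_P(p^2)$. The difference $nT(H)-\sigma_1T(Z)=\langle\Pi Y_-,Y_+\rangle/2$ has mean $qa_n$ by (A3). Its gradient on $SO(p)$ has norm at most $\|Y_-\Pi(Y_+)\|_F+\|Y_+\Pi(Y_-)\|_F$. We claim that both terms have second moment at most $3(q/m)\|Y_+\|^2\|Y_-\|_F^2$. For the second term this follows from (A3).

For the first, let $o_i$ be the columns of $O$ and write $Y_+=O\operatorname{diag}(x)O^T$. On the hyperplane $\sum_jx_j=0$, the expression $E|\Pi(Y_+)o_i|^2$ is a non-negative quadratic form in $x$, symmetric in the coordinates other than $i$. So it equals $a|x|^2+bx_i^2$, with $a$ and $b$ free of $i$. Summing over $i$ gives $pa+b=q/m$. Taking $x\ne0$ with $x_i=0$ gives $a\ge0$. Taking $x_i=p-1$ and all other $x_j=-1$ gives $b\ge-3a/2$. Thus $b\le q/m$ and $pa\le2q/m$, and
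$$E|\Pi(Y_+)o_i|^2\le3(q/m)\|Y_+\|^2.$$
The claim follows, since the $o_i$ are also the eigenvectors of $Y_-$. By (A1), the variance of the difference is at most $Cqp^{-3}\|Y_+\|^2\|Y_-\|_F^2=o_P(q)$. ∎

**Proof of Proposition 5.3.** Part (i). We may assume $\varepsilon\le\varepsilon_0$. By (1), (A3), (A7) and Proposition 3.3(iii),
$$|Ef-ET(H)|\le Cq\bar k\kappa\le Cq\varepsilon^3/p.\tag{A9}$$
Lemma A.3, Proposition 4.1(i) and $\|f\|_{L^2}\le Cq\varepsilon^2/p$ now give
$$E\|\Delta\|_F^2\le2Ef+Cq\varepsilon^3/p\le E\|\Pi H\|_F^2+Cq\varepsilon^3/p.$$
Since $EH=0$,
$$E\langle\Pi H,\Delta-\Pi H\rangle=\sum_t\operatorname{cov}(\langle N_t,H\rangle,\langle N_t,\Delta-\Pi H\rangle).$$
By Lemma A.3, the second argument of each covariance has gradient at most $4\varepsilon(2\eta+\eta^2)$. By (A1) and Proposition 4.1(i), each covariance is therefore $O(\varepsilon^3/p)$. Hence
$$E\|\Delta-\Pi H\|_F^2=E\|\Delta\|_F^2-E\|\Pi H\|_F^2-2E\langle\Pi H,\Delta-\Pi H\rangle\le Cq\varepsilon^3/p.$$

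The matrix $\Delta-\Pi H$ is the gradient of $f-T(H)$ with respect to $W$. So (A1) gives, for the variance over $O$,
$$\operatorname{var}\{\hat D_n-nT(H)\}\le Cq\varepsilon(n\varepsilon^2/p)^2=o_P(q).$$
Together with (A9), Lemma A.4 and $n\varepsilon^4/p^2=O_P(1/n)$, this proves (4). The same variance bounds show that
$$\hat D_n-E_\lambda\hat D_n=\sigma_1\{Q-q\operatorname{tr}Z^2/(2m)\}+o_P(q^{1/2}).$$
The second claim follows because $\operatorname{tr}Z^2/(2m)=1+O_P(1/p)$. For fixed $q$, the $O_P$ term in (4) tends to zero, since $\bar k\le p$ and $|\operatorname{tr}H^3|\le p\varepsilon^3$.

Part (ii). Here $\|H\|_F=O_P(pn^{-1/2})=o_P(1)$, and (A2) gives $\|\Pi_{G_i}H\|=O_P\{(p/n)^{1/2}\}$. By Proposition 4.1(ii),
$$\eta=O_P\{(p/n)^{1/2}\},\qquad\|\Delta-\Pi H\|_F=O_P(p^{3/2}/n).$$
Lemma A.3 yields
$$\hat D_n^{1/2}=\{nT(H)\}^{1/2}+O_P\{(p^3/n)^{1/2}\}.\tag{A10}$$
Square this and apply Lemma A.4, which also shows that $nT(H)=O_P(q)$. ∎

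**Proof of Proposition 5.4.** Constants may now depend on the bound for $\|B\|$. Put $J=(I+n^{-1/2}B)^{1/2}$. By equivariance we may take $\hat S_n\propto S^{1/2}JWJS^{1/2}$, with $W$ as in (2). Let $r_t$ and $D^0$ denote the statistics computed with $J=I$. In both parts $\varepsilon^2/p=O_P(1/n)$.

Let the graphs be decomposable, and put $\beta_t=u_t^TBv_t$, so that $\sum_t\beta_t^2=T(B)$. Taylor's formula gives
$$r_t(JWJ)=r_t+n^{-1/2}\dot r_t+O(1/n),$$
where $\dot r_t$ is the derivative of $r_t$ in the direction $(BW+WB)/2$. By Lemma A.2, $\dot r_t$ has size $\varepsilon$.

The mean $E\dot r_t$ is linear in $B$. Extend $u_t$, $v_t$ and an orthonormal basis of $U_{\delta_t}$ to an orthonormal basis of $\mathbb R^p$. Sign changes of these basis vectors show that $E\dot r_t$ is a multiple of $\beta_t$. To find the factor, take $B=u_tv_t^T+v_tu_t^T$. Let $M$ be the partial covariance matrix of $u_t,v_t$ given $U_{\delta_t}$ under $W$. Differentiation gives
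$$\dot r_t=(1-r_t^2)\frac{M_{11}+M_{22}}{2(M_{11}M_{22})^{1/2}}=1+O\{r_t^2+(M_{11}-M_{22})^2\},$$
whose mean is $1+O(\varepsilon^2/p)$ by (A1).

For general $B$ it follows that $n^{1/2}\{r_t(JWJ)-r_t\}-\beta_t$ has $L^2$ norm $O_P(n^{-1/2})$, uniformly in $t$. By (1) and (A7),
$$\hat D_n=D^0+2n^{1/2}\sum_t\beta_tr_t+T(B)+O_P(qn^{-1/2}),\tag{A11}$$
and the remainder is $o_P(q^{1/2})$.

Part (i). It suffices to consider deterministic $\theta$-regular spectra with $n\omega_0$ in a compact subset of $(0,\infty)$, along subsequences on which $q$ is constant or tends to infinity. If $q$ is constant, then $p\to\infty$. The $n^{1/2}r_t$ are uncorrelated with variances $n\omega_{k_t}+o(1)$, and their higher cumulants tend to zero by Lemma A.1. They are thus asymptotically independent and normal, and (A11) gives the claim. If $q\to\infty$, the terms linear in $\beta$, both in (A11) and in the approximating sum, have variance $O\{T(B)\}=o(q)$. The claim then follows from Proposition 5.2(i) and (A4).

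Part (ii). The $r_t-u_t^THv_t$ are centred, uncorrelated and of size $\varepsilon^2$. So the linear term in (A11) equals $n^{1/2}\langle\Pi B,H\rangle+o_P(q^{1/4})$. By (A3) applied to $Y_-$,
$$n^{1/2}\langle\Pi B,H\rangle=\sigma_1^{1/2}\langle\Pi B,Z\rangle+o_P(q^{1/4}).\tag{A12}$$
Insert (4) for $D^0$ and complete the square.

For arbitrary graphs, $H'=JWJ-I$ differs from $H+n^{-1/2}B$ by $O_P(p/n)$ in Frobenius norm. As $\|B\|_F=O(p^{1/2})$, the matrix $H'$ obeys the bounds used to derive (A10). Hence $\hat D_n^{1/2}=T(n^{1/2}H+B)^{1/2}+o_P(1)$. Lemma A.4 and (A12) complete the proof. ∎

**Proof of Corollary 5.5.** Apply Proposition 5.1 to the concatenated chain. By Proposition 3.3, $\nu_k\ge c\varepsilon^2/p$ for large $p$, and
$$\nu_{k_s}/\nu_{k_t}=1+O(\varepsilon|k_s-k_t|/p)=1+o_P(1).$$
By Lemma A.1, the variables $r_t/\nu_{k_t}^{1/2}$ converge jointly to independent standard normal variables. The claim follows from (1) and (A7). ∎

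**Proof of Proposition 6.1.** Take $\mu=0$ and $S=I$. Constants may depend on $y$, $t_0$ and the law of $\rho_1$, and all statements hold with probability tending to one. The $n\times p$ matrix with rows $Y_i^T$ has norm at most $3n^{1/2}$. For an index set $\tau$, let $\bar X_\tau$ be the subsample mean and
$$A_\tau=\sum_{i\in\tau}(X_i-\bar X_\tau)(X_i-\bar X_\tau)^T.$$

*Smallest eigenvalue.* Fix $y'\in(y,t_0)$ and $a>0$ with $\operatorname{pr}(\rho_1<a)<t_0-y'$. Every $\tau$ with $|\tau|\ge h-1$ contains a set $\tau'$ of $N=\lceil y'n\rceil$ indices with $\rho_i\ge a$. Then
$$x^TA_\tau x\ge x^TA_{\tau'}x\ge a^2\min_b\sum_{i\in\tau'}(x^TY_i-b/\rho_i)^2=a^2|Y^\circ x|^2.$$
Given the $\rho_i$, the matrix $Y^\circ$ is standard Gaussian of size $(N-1)\times p$, and $\|Y^\circ\|\le3n^{1/2}$ on the event above.

If its least singular value is below $\delta n^{1/2}$, then $|Y^\circ x|\le4\delta n^{1/2}$ at some point of a $\delta$-net of the sphere. The net has at most $(3/\delta)^p$ points, and the probability at each is at most $(C\delta)^{N-1}$. Since $y'>y$, we have $2^n(3/\delta)^p(C\delta)^{N-1}\to0$ for small $\delta$. Thus $A_\tau\ge A_{\tau'}\ge cnI$ simultaneously for all these sets.

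*Largest eigenvalue.* Fix $R$ with $\operatorname{pr}(\rho_1>R)<\min(y/2,1-t_0)$, and call $i$ large if $\rho_i>R$. There are fewer than $\min(p/2,n-h)$ large indices. By a chi square tail bound, each large $Y_i$ has distance at least $p^{1/2}/2$ from the span of the other large ones.

Let $\tau$ be the optimal subsample, let $i\in\tau$ be large, and put $\tau^-=\tau\setminus\{i\}$. Define $d(x)=|A_{\tau^-}^{-1/2}(x-\bar X_{\tau^-})|$. Adding a point $x$ to $\tau^-$ multiplies $\det A_{\tau^-}$ by $1+(1-1/h)d(x)^2$. Choose $j\notin\tau$ and $l\in\tau^-$, neither of them large. Optimality and $d(X_l)\le1$ give
$$d(X_i)\le d(X_j)\le1+(cn)^{-1/2}|X_j-X_l|\le C.$$
Let $x$ be a unit vector orthogonal to the other large observations, with $x^TY_i\ge p^{1/2}/2$. Then $\sum_{l\in\tau^-}(x^TX_l)^2\le9R^2n$, so $|x^T\bar X_{\tau^-}|\le C$ and $x^TA_{\tau^-}x\le Cn$. By the Cauchy–Schwarz inequality,
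$$\rho_ip^{1/2}/2\le C+Cn^{1/2}d(X_i).$$
Hence $\rho_i\le C$ for all $i\in\tau$. It follows that $\|A_\tau\|\le Cn$ and $h|\bar X_\tau|^2\le Cn$.

*Spread.* Split $X_i$ into subvectors $X_i'$ and $X_i''$ of lengths $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$. Fix a set $\tau$ of size $h$, and condition on all $\rho_i$ and $X_i'$. The columns of $\sum_{i\in\tau}X_i'X_i''^T$ are independent centred normal vectors with covariance $\sum_{i\in\tau}\rho_i^2X_i'X_i'^T$. By the first step, this covariance is at least $cnI$ for all $\tau$.

The squared Frobenius norm of $\sum_{i\in\tau}X_i'X_i''^T$ therefore exceeds $cnp^2$, except with conditional probability $e^{-cp^2}$. A union bound over at most $2^n$ sets covers the optimal one. For that set, centring changes the Frobenius norm by at most $Cn$. So the off-diagonal block of $W$ has squared Frobenius norm at least $cp$.

We have shown that $\lambda_1/\lambda_p\le C$ and $c\le p^{-1}\operatorname{tr}H^2\le C$, which proves the proposition. ∎

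**Proof of Proposition 6.2.** Take $\mu=0$ and $S=I$. The bound on $\varepsilon$ is the covariance estimation bound for sub-Gaussian vectors (Vershynin, 2018, Section 4.7). Let $\bar\rho_2=n^{-1}\sum_i\rho_i^2$. By Theorem 2.1 of Wang & Paul (2014), applied given the $\rho_i$, the eigenvalue distribution of $(n/p)^{1/2}(\hat S_n-\bar\rho_2I)$ tends to the semicircle law with variance $E\rho_1^4$. As $\operatorname{tr}\hat S_n/p=\bar\rho_2+O_P\{(np)^{-1/2}\}$, Assumption 3.2 follows.

Write $H=p\sum_it_i\Xi_i$, where
$$t_i=|X_i|^2\Big/\sum_j|X_j|^2,\qquad\Xi_i=X_iX_i^T/|X_i|^2-I/p.$$
The $\Xi_i$ are centred, independent, and independent of the $t_i$. Further, $n\sum_it_i^2=\sigma_1+O_P(n^{-1/2}+p^{-1})$ and $\sum_it_i^j=O_P(n^{1-j})$.

We have $\operatorname{tr}\Xi_i^2=1-1/p$ and $|\operatorname{tr}\Xi_i^3|\le1$. For distinct $i,j,l$, we have $\operatorname{tr}\Xi_i^2\Xi_j=(1-2/p)\operatorname{tr}\Xi_i\Xi_j$, and (A3) gives
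$$E(\operatorname{tr}\Xi_i\Xi_j)^2\le1/m,\qquad E(\operatorname{tr}\Xi_i\Xi_j\Xi_l)^2\le E\|\Xi_i\Xi_j\|_F^2/m\le1/(mp).$$
Such terms are centred, and they are uncorrelated when their index sets differ. Therefore
$$a_n=O_P(n^{-1/2}+p^{-1}),\qquad n|\operatorname{tr}H^3|/p^3=O_P(n^{-1}+n^{-1/2}p^{-3/2}).$$
Under the stated conditions, and because $q^{1/2}\bar k\le p^2$, (4) reduces to $\hat D_n=\sigma_1Q+o_P(q^{1/2})$. Now apply (A4). ∎

## References

Ahlswede, R. & Winter, A. (2002). Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory* 48, 569–579.

Aida, S. & Stroock, D. (1994). Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.* 1, 75–86.

Anderson, G. W., Guionnet, A. & Zeitouni, O. (2010). *An Introduction to Random Matrices.* Cambridge Univ. Press.

Arizmendi, O., Fujie, K., Perales, D. & Ueda, Y. (2024). $S$-transform in finite free probability. arXiv:2408.09337.

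Bakry, D., Gentil, I. & Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.

Cator, E. A. & Lopuhaä, H. P. (2012). Central limit theorem and influence function for the MCD estimators at general multivariate distributions. *Bernoulli* 18, 520–551.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143, 1–40.

Dümbgen, L. (1998). On Tyler's M-functional of scatter in high dimension. *Ann. Inst. Statist. Math.* 50, 471–491.

Frahm, G. & Glombek, K. (2012). Semicircle law of Tyler's M-estimator for scatter. *Statist. Probab. Lett.* 82, 959–964.

He, Y., Meng, B., Zeng, Z. & Xu, G. (2021). On the phase transition of Wilks' phenomenon. *Biometrika* 108, 741–748.

Hu, J., Li, W., Liu, Z. & Zhou, W. (2019). High-dimensional covariance matrices in elliptical distributions with application to spherical test. *Ann. Statist.* 47, 527–555.

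Jiang, T. & Yang, F. (2013). Central limit theorems for classical likelihood ratio tests for high-dimensional normal distributions. *Ann. Statist.* 41, 2029–2074.

Lauritzen, S. L. (1996). *Graphical Models.* Oxford Univ. Press.

Meckes, E. S. & Meckes, M. W. (2020). Random matrices with prescribed eigenvalues and expectation values for random quantum states. *Trans. Amer. Math. Soc.* 373, 5141–5170.

Nourdin, I. & Peccati, G. (2012). *Normal Approximations with Malliavin Calculus.* Cambridge Univ. Press.

Paindaveine, D. & Verdebout, T. (2012). Rank tests for elliptical graphical modeling. *J. Soc. Fr. Statist.* 153, 82–100.

Rousseeuw, P. J. & Leroy, A. M. (1987). *Robust Regression and Outlier Detection.* Wiley.

Tyler, D. E. (1982). Radial estimates and the test for sphericity. *Biometrika* 69, 429–436.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15, 234–251.

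Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge Univ. Press.

Vogel, D. & Fried, R. (2011). Elliptical graphical modelling. *Biometrika* 98, 935–951. arXiv:1506.04321.

Vogel, D. & Tyler, D. E. (2014). Robust estimators for nondecomposable elliptical graphical models. *Biometrika* 101, 865–882.

Wang, L. & Paul, D. (2014). Limiting spectral distribution of renormalized separable sample covariance matrices when $p/n\to0$. *J. Multivariate Anal.* 126, 25–52.

Zhang, T., Cheng, X. & Singer, A. (2016). Marčenko–Pastur law for Tyler's M-estimator. *J. Multivariate Anal.* 149, 114–123.
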